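# Pruning by Rank: Two-Server Private Heavy Hitters from Reports Shorter Than the Items

Claude

*Autonomous unpublished manuscript*

***Abstract*—In two-server protocols for differentially private (DP) heavy-hitter detection, each client uploads an encoding of its entire item. In the hash-prune-invert (HPI) protocol of Balle et al., an $\ell$-bit item costs $\Theta(\ell\log n)$ bits when there are $n$ clients. We ask how short a report can be.**

**We show that a client need only share a hash of its item and one $u$-bit symbol, for any $u$ above roughly $2\log n$. Once its hash is detected, an item is recovered with high probability if $\ell/u+O(\frac1\varepsilon\log\frac1\delta)$ clients hold it. The threat model and cryptographic assumptions are those of HPI. The main idea is to base the decision to prune on the ranks of two matrices.**

**Any protocol with $U$-bit reports needs roughly $\ell/U+\frac1\varepsilon\ln\frac1\delta$ holders. Our trade-off is therefore optimal up to the bits spent on the hash and the constant on the privacy term. We also show that statistically private protocols on $u$-bit additive shares of deterministic encodings need $\tilde\Theta(\ell/(\varepsilon\sqrt u))$ holders to recover a long string, for small $\delta$ and $u\le\ell$ at least logarithmic.**

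## 1. Introduction

Suppose $n$ clients each hold a string, such as a URL or a crash trace, and we wish to learn the strings that at least $t$ of them hold. In the two-server model, the clients secret-share their data between two non-colluding servers, which search for the popular strings together [2]. Differential privacy rules out a sharp threshold, so a protocol is only required to find strings with more than $t+\Delta$ holders, where $\Delta$ is its *error margin*.

Balle et al. [1] made the margin independent of the string length $\ell$. Their *hash-prune-invert* (HPI) protocol first finds the popular hash values. It then recovers each preimage by a bitwise vote, after a noisy test has confirmed that no vote is close.

The clients still pay for the full length. Each report carries a *payload* of $2\ell$ vote counters, whose shares must be able to count to $n$. For $\ell=10^4$ and $n=10^6$ this is 50 kB per client. Every string must be padded to the maximum length, and the servers expand every client's payload for each hash they invert.

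Most of this traffic is redundant, since a string is released only when many clients hold it. This suggests the following question:

*How many bits must each client send if the servers are to recover a string from $K$ holders, with the privacy and error margin of HPI?*

### 1.1. Our Contributions

Write $r\approx\frac1\varepsilon\ln\frac1\delta$. Once $K$ is a sufficiently large multiple of $r$, the answer is $\Theta(\ell/K)$ bits, apart from the cost of the hash.

- **Inversion from one symbol per client** (Section 4). RankInvert replaces HPI's inversion step, PrunedInvert. Its payload is $u+1$ bits, and it recovers $x$ from $|x|/u+O(r)$ holders. It requires $u\ge\log(n^2/\beta)$ for failure probability $O(\beta)$. Strings of different lengths produce reports of the same size.
- **Resistance to suppression.** In HPI, malicious clients can cause every hash to be pruned [1, Appendix C]. If the servers follow the protocol, RankInvert withstands $f$ malicious clients at the price of $3f$ more holders, without validity proofs. This guarantee concerns inversion only; the search for popular hashes still needs the checks of [2].
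- **A two-server protocol** (Section 5). Reports have $u+O(\lambda\log n)$ bits, where $\lambda$ is the security parameter and $u,1/\beta\le\mathrm{poly}(n)$. The secure computation is nearly linear in the number of symbols decoded.
- **Lower bounds** (Section 6). Any protocol with $U$-bit reports needs $r+(\ell-\log(n\varepsilon/\delta))/U$ holders. Two further bounds explain the design. If the servers only sum one deterministic encoding shared by all clients, recovery from $O(r)$ holders needs $\Omega(\ell\log r)$-bit payloads. If clients additively share deterministic $u$-bit encodings and privacy is statistical, with $\delta\le\varepsilon^4/u$, then $\Omega(\ell/(\varepsilon\sqrt u))$ holders are needed however the servers interact. These bounds assume $\ell\gg\log(n/\delta)$.

For example, take $\ell=10^4$, $u=128$ and $f=0$, and run inversion with $\varepsilon=1$ and $\delta=10^{-9}$. The payload drops from 50 kB to 129 bits, and 208 holders suffice. Table 1 gives the general comparison. We have not implemented the protocol, and we leave open the best constant in front of $r$.

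| | PrunedInvert [1] | RankInvert |
|---|---|---|
| Payload per client (bits) | $\Theta(\ell\log n)$ | $u+1$ |
| Holders needed | $O(r)$ | $\ell/u+3f+O(r)$ |
| Server work per inverted hash | $\tilde O(n\ell)$ | $\tilde O(nu)$ |
| Input to secure computation (bits) | $\Theta(\ell\log n)$ | $O(\ell+u(f+r))$ |
| Malicious clients tolerated without proofs | $0$ | $f$ |

TABLE 1: Costs of the inversion step, omitting factors of $\lambda$. Server work includes summing the $n$ payload shares, which by our reading is not counted in Table 1 of [1].

### 1.2. Other Related Work

The two-server protocols we know of, including [1], [2], [3], transmit the whole item in every report. STAR [4] secret-shares a key among the holders of an item, but each holder also sends an encryption of the item.

Sending a hash with a coded fragment is an established idea in the local model [5], [6], where the margin grows as $\sqrt n$. Sending one polynomial evaluation per message was used for packet traceback, without privacy [7]. Chen et al. [8] shorten messages for mean and frequency estimation under $\ell_2$ error in the central and shuffle models. Gascón et al. [9] study heavy hitters when only the sum of the clients' messages is visible, and show that messages must then grow with $n/t$.

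Our decoder uses the Welch–Berlekamp equation [10]. Like HPI, we follow the propose-test-release pattern [11], and stability tests have also been used to release subspaces [12]. The new element is a test that works on a short linear sketch of unverified symbols and remains private when the sketch is altered arbitrarily.

Limits on statistical privacy are known for two parties holding their own inputs [13], for non-interactive multi-server protocols [14], and for Gaussian aggregation queries [15]. Our bound allows arbitrary interaction and is stated in terms of share length. One step is the classical entropy argument that a random walk forgets its individual steps [16].

## 2. Definitions and Notation

Logarithms are in base 2 unless written $\ln$. We assume $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/16$, and set
$$\mathsf{tail}=\left\lceil\tfrac1\varepsilon\ln\tfrac1\delta\right\rceil,\qquad \tau=2\,\mathsf{tail}+1,\qquad r=\left\lfloor\tfrac1\varepsilon\ln\tfrac{\varepsilon}{4\delta}\right\rfloor .$$
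Then $r\ge1$ and $\tau=\Theta(r)$.

### 2.1. Setting and Threat Model

We use the model of [1]. A static adversary $\mathcal A$ corrupts any set of clients and at most one server. It is *passive* if corrupted parties follow the protocol. Honest inputs are fixed before the public coins are drawn. Two datasets are *neighbors* if they differ in the string of one honest client.

### 2.2. Differential Privacy

We write $V\approx_{\varepsilon,\delta}V'$ if $\Pr[V\in B]\le e^\varepsilon\Pr[V'\in B]+\delta$ for every event $B$, and likewise with $V$ and $V'$ exchanged.

**Definition 1.** An ideal functionality is *$(\varepsilon,\delta)$-DP* if, for every $\mathcal A$ and all neighbors, the joint distributions of the output and the view of $\mathcal A$ satisfy $\approx_{\varepsilon,\delta}$. A protocol is *computationally $(\varepsilon,\delta)$-DP* if it securely computes such a functionality.

Let $\mathbf{dLap}$ be the distribution on $\{-\mathsf{tail},\dots,\mathsf{tail}\}$ with mass proportional to $e^{-\varepsilon|j|}$. If $\eta\leftarrow\mathbf{dLap}$, then $\eta\approx_{\varepsilon,\delta}\eta+1$. Indeed, the two laws are within a factor $e^\varepsilon$ on their common support, and each puts mass at most $\delta$ outside it.

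### 2.3. Heavy-Hitter Detection

**Definition 2** ([1]). A functionality performs *$t$-heavy-hitter detection with margin $\Delta$ and error rate $\beta$* if, when $\mathcal A$ is passive, the following holds with probability at least $1-\beta$. The output contains every item with more than $t+\Delta$ holders and no item with fewer than $t$.

### 2.4. Strings as Polynomials

Let $\mathbb F=\mathbb F_{2^u}$. Pad a string $x$ with a one followed by zeros, to obtain $k(x)=\lceil(|x|+1)/u\rceil$ blocks of $u$ bits. Reading the blocks as coefficients identifies strings with nonzero polynomials over $\mathbb F$, where $x$ has degree $k(x)-1$.

For a polynomial $p=\sum_a p_aX^a$ and a sequence $c=(c_0,c_1,\dots)$ padded with zeros, define
$$(p\star c)_j=\sum_a p_a\,c_{j+a}.$$
This operation is bilinear, and $(pq)\star c=p\star(q\star c)$.

## 3. Technical Overview

### 3.1. Inversion in HPI

An HPI client sends distributed point function (DPF) keys for its hash. Evaluated at a hash value $s$, the keys give the servers additive shares of the client's payload if its hash is $s$, and shares of zero otherwise. The servers sum these shares and pass the totals to a secure two-party computation (2PC).

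A corrupted server can add any offset to the totals. HPI is private nonetheless, because the smallest margin of victory among the $\ell$ votes has two properties for *all* totals. One client changes it only slightly, and when it is large, one client cannot change the result. We need a statistic with the same properties for a code of which each client supplies a single symbol.

### 3.2. Our Solution

**3.2.1. One Symbol per Client.** Client $i$ has a public random *nonce* $\alpha_i\in\mathbb F$ and uses the payload $(1,x_i(\alpha_i))$. At $s$, the servers hold shares of a pair $(z_i,y_i)$ that is either this payload or $(0,0)$. They locally form shares of the power sums
$$c_j=\sum_i z_i\alpha_i^{j+1},\qquad v_j=\sum_i y_i\alpha_i^{j+1}.$$
If everyone with hash $s$ holds $x$, then $v=x\star c$, which is a linear system for $x$. The servers apply the powers of $\alpha_i$ themselves, so a malformed report can introduce only one wrong symbol.

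**3.2.2. Why Decoding Is Not Private.** An adversary can supply $k(x)-1$ symbols of a string $x$ and observe whether the target supplies the last one. It can also exhaust the decoder's error budget and observe whether the target exceeds it. A separate noisy count does not help, because a corrupted server can shift that count without touching the symbols. The test must be computed from the sums that are decoded.

**3.2.3. A Gap Made of Ranks.** We consider all low-degree solutions of $\Lambda\star v=N\star c$. If the Hankel matrix of $c$ has high rank, all nonzero solutions have the same ratio $N/\Lambda$, and that ratio is the candidate string. One client changes this system by a matrix of rank one. So if the solution space has dimension at least two, some nonzero solution survives the change, and the candidate stays the same. Our gap is the smaller of the slacks in these two rank conditions.

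## 4. Ideal Functionalities: RankInvert & ShortHPI

The *label* of $x$ is $\mathsf{lab}(x)=(k(x),\mathsf{hash}(x))$. Strings with $k(x)>n$ instead receive a reserved label that is never inverted. We draw $\mathsf{hash}$ from a family in which any two of the remaining strings collide with probability at most $\beta/n^2$. Polynomial hashing gives labels of $h=O(\log(nu/\beta))$ bits. As in [1], the symbol ▶ marks interaction with $\mathcal A$, who may abort at any such step if it actively corrupts a server.

### 4.1. Pruning and Inverting by Rank

Fix a label $s=(k,\cdot)$ and an integer $f\ge0$. Set
$$E=f+\tau,\qquad K=k+3E .$$
For $c,v\in\mathbb F^{2K-1}$, define two vector spaces:
$$\mathcal C=\{p:\ \deg p<K,\ \ (p\star c)_j=0\text{ for all }j<K\},$$
$$\mathcal W=\{(\Lambda,N):\ \deg\Lambda\le E,\ \deg N<k+E,\ \ (\Lambda\star v)_j=(N\star c)_j\text{ for all }j<K+2E\}.$$
These equations involve only entries of index at most $2K-2$, because $(K+2E-1)+(k+E-1)=2K-2$.

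> **Ideal Functionality 1: RankInvert**
>
> *Input:* the clients' strings; a label $s=(k,\cdot)$; nonces $\alpha_1,\dots,\alpha_n$
>
> 1. For honest $i$, let $(z_i,y_i)=(1,x_i(\alpha_i))$ if $\mathsf{lab}(x_i)=s$, and $(0,0)$ otherwise.
> 2. ▶ $\mathcal A$ sends a pair $(z_i,y_i)$ for each corrupted client.
> 3. For $0\le j\le2K-2$, set $c_j=\sum_iz_i\alpha_i^{j+1}$ and $v_j=\sum_iy_i\alpha_i^{j+1}$.
> 4. ▶ If a server is actively corrupted, $\mathcal A$ adds arbitrary offsets to $c$ and $v$.
> 5. Set $\mathsf{gap}=\min\{E-\dim\mathcal C,\ \dim\mathcal W-1\}$, and sample $\eta\leftarrow\mathbf{dLap}$.
> 6. If $\mathsf{gap}+\eta\le\mathsf{tail}$, the result is $\bot$.
> 7. Otherwise take any nonzero $(\Lambda,N)\in\mathcal W$. The result is $N/\Lambda$ if this is a polynomial of degree $k-1$, and $\bot$ if not.
> 8. Output the result (and ▶ send it to $\mathcal A$).

Step 7 is reached only when $\mathsf{gap}\ge1$. The first claim shows that it is then well defined, whatever $c$ and $v$ are.

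**Claim 3.** *If $\dim\mathcal C\le E$, then every nonzero $(\Lambda,N)\in\mathcal W$ has $\Lambda\ne0$, and all such pairs have the same ratio $N/\Lambda$.*

*Proof.* Suppose $\deg p<k+2E$ and $(p\star c)_j=0$ for all $j<K+E$. Then $p,Xp,\dots,X^Ep$ all lie in $\mathcal C$. If $p\ne0$, these are $E+1$ linearly independent elements, which is impossible. Hence $p=0$.

Taking $p=N$ shows that $\Lambda=0$ forces $N=0$. Now let $(\Lambda_1,N_1),(\Lambda_2,N_2)\in\mathcal W$ and put $p=\Lambda_1N_2-\Lambda_2N_1$. Then $\deg p<k+2E$, and
$$p\star c=\Lambda_2\star(\Lambda_1\star v-N_1\star c)-\Lambda_1\star(\Lambda_2\star v-N_2\star c).$$
The bracketed sequences vanish at indices below $K+2E$, so $p\star c$ vanishes below $K+E$. Hence $p=0$. □

**Privacy.** Fix neighbors that differ at client $i$, and fix the nonces and everything $\mathcal A$ sends. Primes denote values on the second dataset.

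**Claim 4.** *We have $|\mathsf{gap}-\mathsf{gap}'|\le1$. If both gaps are at least 1, then step 7 gives the same result on both datasets.*

*Proof.* Say $(z_i,y_i)$ changes by $(\zeta,\xi)$. In the equations for $\mathcal C$, the quantity $(p\star c)_j$ changes by $\zeta\,p(\alpha_i)\,\alpha_i^{j+1}$. In those for $\mathcal W$, the quantity $(\Lambda\star v-N\star c)_j$ changes by
$$\big(\xi\Lambda(\alpha_i)-\zeta N(\alpha_i)\big)\,\alpha_i^{j+1}.$$
In each case the old and new systems agree on the kernel of a single linear functional. Therefore
$$\dim(\mathcal W\cap\mathcal W')\ge\max\{\dim\mathcal W,\dim\mathcal W'\}-1,$$
and the same holds for $\mathcal C$. Each dimension thus changes by at most one, and so does the gap.

If both gaps are at least 1, then $\dim\mathcal W\ge2$, so $\mathcal W\cap\mathcal W'$ contains a nonzero pair. By Claim 3, its ratio determines the result on both datasets. □

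**Theorem 5** (Privacy of RankInvert)**.** *For every hash function and every choice of nonces, RankInvert is $(\varepsilon,\delta)$-DP.*

*Proof.* If both gaps are at most 0, both results are $\bot$. Otherwise, let $x^*$ be the result of step 7 on a dataset whose gap is positive. By Claim 4, it does not matter which such dataset is chosen. A dataset with a nonpositive gap never passes step 6. So on both datasets the result is $x^*$ if the noisy gap exceeds $\mathsf{tail}$, and $\bot$ otherwise. This is the same function applied to $\mathsf{gap}+\eta\approx_{\varepsilon,\delta}\mathsf{gap}'+\eta$. □

**Correctness.** We now assume that no offsets are added in step 4. Corrupted clients may choose their pairs after seeing all nonces.

**Theorem 6** (Correctness of RankInvert)**.** *Let $\mathsf{lab}(x)=s$, and let $T$ be the set of honest holders of $x$. Suppose that at most $f$ clients in total are corrupted or hold a different string with label $s$, and that no offsets are added.*

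1. *The result is $x$ or $\bot$.*
2. *If $|T|\ge K$ and the nonces are independent and uniform, the result is $x$ outside an event of probability at most $K^2/2^u$. This event depends only on $(\alpha_i)_{i\in T}$.*

*Proof.* If $\deg\Lambda\le E$ and $j<K+2E$, then
$$\big(\Lambda\star v-(\Lambda x)\star c\big)_j=\sum_i\big(y_i-z_i\,x(\alpha_i)\big)\,\Lambda(\alpha_i)\,\alpha_i^{j+1}.$$
The factor $y_i-z_ix(\alpha_i)$ is nonzero for at most $f$ clients. Thus $(\Lambda,\Lambda x)\in\mathcal W$ whenever $\Lambda$ vanishes at their nonces, and $\dim\mathcal W\ge E+1-f=\tau+1$. Together with Claim 3, this proves part 1.

The space $\mathcal C$ is the kernel of the $K\times K$ matrix $(c_{a+b})$. This matrix differs by rank at most $f$ from $C_T=\big(\sum_{i\in T}\alpha_i^{a+b+1}\big)_{0\le a,b<K}$. By the Cauchy–Binet formula,
$$\det C_T=\sum_{I\subseteq T,\ |I|=K}\ \prod_{i\in I}\alpha_i\prod_{i<j\in I}(\alpha_i-\alpha_j)^2 .$$
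Each summand is a nonzero polynomial of degree $K^2$, and each of its monomials involves exactly the variables in $I$. The summands therefore cannot cancel. By the Schwartz–Zippel lemma, $C_T$ is singular with probability at most $K^2/2^u$.

When $C_T$ is invertible, $\dim\mathcal C\le f$. Then $\mathsf{gap}\ge\tau$, so $\mathsf{gap}+\eta>\mathsf{tail}$ and step 7 returns $x$. □

### 4.2. Detection from Short Reports

Let $\mathsf{Detect}$ be any $(\varepsilon_0,\delta_0)$-DP functionality for $t$-heavy-hitter detection on $h$-bit labels, with margin $\Delta_0$ and error rate $\beta_0$. GaussTrie [1] is one choice.

> **Ideal Functionality 2: ShortHPI**
>
> 1. Sample $\mathsf{hash}$ and independent uniform nonces, and ▶ send them to $\mathcal A$.
> 2. Run $\mathsf{Detect}$ on the labels to obtain a set $S_{\rm init}$. Discard the reserved label.
> 3. Run RankInvert once on each $s\in S_{\rm init}$, and output the results other than $\bot$.

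**Theorem 7** (Privacy of ShortHPI)**.** *ShortHPI is $(\varepsilon_0+2\varepsilon,\ \delta_0+2\delta)$-DP.*

*Proof.* Fix the hash function and nonces. Changing one client's string from $x$ to $x'$ affects its pair only at the labels $\mathsf{lab}(x)$ and $\mathsf{lab}(x')$. All other calls to RankInvert do not depend on that client. Apply adaptive composition to $\mathsf{Detect}$ and these at most two calls. □

**Theorem 8** (Accuracy of ShortHPI)**.** *Let $u\ge\log(n^2/\beta)$, suppose both servers follow the protocol, and write $K(x)=k(x)+3(f+\tau)$.*

1. *Suppose at most $f$ clients are corrupted. With probability at least $1-2\beta$, every output string is held by an honest client, and the output includes every $x$ that has $\mathsf{lab}(x)\in S_{\rm init}$ and at least $K(x)$ honest holders.*
2. *Suppose no client is corrupted. With probability at least $1-\beta_0-2\beta$, no string with fewer than $t$ holders is output, and every $x$ with more than $t+\Delta_0$ holders and at least $K(x)$ holders is output.*

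*Proof.* With probability at least $1-\beta$, distinct honest strings have distinct labels, apart from the reserved one. The values $K(x)$ of the strings with at least $K(x)$ honest holders sum to at most $n$. The exceptional events of Theorem 6 therefore have total probability at most $n^2/2^u\le\beta$.

Outside these events, Theorem 6 handles every label that an honest client has. For any other label, $(c_{a+b})$ has rank at most $f$. Then $\dim\mathcal C\ge K-f>E$, and the result is $\bot$. This proves part 1. Part 2 follows by adding the guarantee of $\mathsf{Detect}$. □

For $\ell$-bit strings, take $f=0$ and any admissible $u\ge(\ell+1)/t$. The margin is then at most $\max\{\Delta_0,3\tau\}$, compared with $\max\{\Delta_0,2\,\mathsf{tail}\}$ for HPI.

## 5. A Two-Server Protocol

The servers toss coins for the hash function and nonces, and distribute them as in [1]. Client $i$ generates incremental DPF keys [2] for $\mathsf{lab}(x_i)$. The keys carry the prefix counts that $\mathsf{Detect}$ needs and, at the last level, the payload $(1,x_i(\alpha_i))\in\mathbb F_2\times\mathbb F$.

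The servers then run $\mathsf{Detect}$. For each $s\in S_{\rm init}$, each server evaluates its keys at $s$ and computes its shares of $c$ and $v$. An actively secure 2PC adds the shares and performs steps 5–8 of RankInvert.

**Theorem 9.** *Assume secure incremental DPFs as constructed in [2] and actively secure 2PC, with $\lambda\ge\log n$. Suppose $\mathsf{Detect}$ is securely computed from the prefix counts, as in [1, Section 5]. Then the protocol securely computes ShortHPI, with the following costs.*

1. *A client's two keys are jointly described by $u+O(\lambda h)$ bits.*
2. *For each inverted label, a server evaluates $n$ payload shares of $u+1$ bits and performs $\tilde O(n+K)$ operations in $\mathbb F$.*
3. *The 2PC circuit has $\tilde O(K)$ field operations and Boolean gates, plus $O(\tau\lambda)$ gates for sampling $\eta$.*

The proof is in Appendix A.1. The point of part 3 is that both ranks come from Padé approximation problems, whose fast algorithm needs no data-dependent control flow.

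## 6. Lower Bounds

All three bounds apply to a task easier than detection, with every party following the protocol.

**Definition 10.** A protocol *recovers $\ell$-bit strings from $K$ holders*, where $K\le n$, if it outputs a set $S$ of size at most $n$ with the following property. For every $x\in\{0,1\}^\ell$, whenever at least $K$ clients hold $x$ and the rest hold the empty string, $\Pr[x\in S]\ge1/2$.

Detection with error rate at most $1/2$ gives recovery from $\lfloor t+\Delta\rfloor+1$ holders, after discarding outputs of size above $n$. Write $\ell'=\ell-\log(n\varepsilon/\delta)$, and assume $\ell'>0$.

**Lemma 11.** *Suppose $S$ is $(\varepsilon,\delta)$-DP and $\Pr[x\in S]\ge1/2$ on some dataset. Then $\Pr[x\in S]\ge\delta/\varepsilon$ on every dataset that differs from it in at most $r$ clients.*

*Proof.* Let $p$ be the latter probability. Group privacy gives $\frac12\le e^{r\varepsilon}(p+\frac\delta\varepsilon)\le\frac{\varepsilon}{4\delta}\,p+\frac14$. □

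### 6.1. Arbitrary Protocols

**Theorem 12.** *Suppose each client sends one report, computed from its own string, its own coins and public coins. Suppose the report takes at most $2^U$ values for each setting of the public coins. If the output is $(\varepsilon,\delta)$-DP and the protocol recovers $\ell$-bit strings from $K$ holders, then $K\ge r+\ell'/U$.*

*Proof.* Let the first $m=\max\{K-r,0\}$ clients hold $x$ and the rest hold the empty string. By Lemma 11, $\sum_x\Pr[x\in S]\ge2^\ell\delta/\varepsilon$.

Fix the public coins. The first $m$ reports take at most $2^{mU}$ values, and given these reports the law of $S$ does not depend on $x$. Since $|S|\le n$, the same sum is at most $2^{mU}n$. Hence $mU\ge\ell'>0$, and so $m=K-r$. □

This holds even if a trusted curator reads the reports. By comparison, RankInvert achieves $K=\ell/u+O(r)$ with $U=u+O(\lambda h)$.

### 6.2. Protocols Without Nonces

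In HPI, all clients with a given hash use the same encoding, and only the sum is decoded. At a threshold of $O(r)$, such an encoding must be longer than the item.

**Theorem 13.** *Let $\sigma$ be a fixed map from strings to a finite abelian group $G$. Suppose the output is an $(\varepsilon,\delta)$-DP randomized function of $\sum_i\sigma(x_i)$ that recovers $\ell$-bit strings from $K$ holders, where $n\ge2K+r$. Then*
$$\log|G|\ \ge\ \ell'\cdot\max\Big\{1,\ \frac{\log r}{\log(8K/r)}\Big\}.$$

The proof is in Appendix A.2. For $K=O(r)$, it shows that HPI's votes are optimal in this class, up to replacing $\log n$ by $\log r$.

### 6.3. Protocols Without Secure Computation

In an *additive-share protocol*, the public coins determine, for each client $i$, an abelian group $G_i$ of size at most $2^u$ and a map $\sigma_i$ from strings to $G_i$. The client sends a uniform $a_i\in G_i$ to one server and $b_i=\sigma_i(x_i)-a_i$ to the other. The servers, using independent private coins, run any finite protocol whose transcript $\pi$ includes $S$.

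Such a protocol is *statistically private* if $(a,\pi)$ and $(b,\pi)$, each together with the public coins, are $(\varepsilon,\delta)$-DP. The servers may process shares individually and correlate their noise across rounds. The model does not cover encodings that use a client's private randomness, and $u$ measures shares after any pseudorandom expansion.

**Theorem 14.** *If $\delta\le\varepsilon^4/u$, a statistically private additive-share protocol that recovers $\ell$-bit strings from $K$ holders has*
$$K=\Omega\Big(\frac{\ell-\log n-2}{\varepsilon\sqrt u}\Big).$$

*Proof Sketch.* Privacy implies that a transcript remains plausible when one server's share is shifted by the encoding of a random string. We apply $L$ such shifts per holder, following each with a correction that restores the distribution of the shares. This costs $O(L\varepsilon^2)$ in relative entropy. Afterwards the holder's encoding is one of $L+1$ exchangeable summands, and reveals at most $u/(L+1)$ bits. Taking $L\approx\sqrt u/\varepsilon$ shows that each holder contributes $O(\varepsilon\sqrt u)$ bits. The full proof is in Appendix A.3. □

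The bound is tight up to logarithmic factors.

**Proposition 15.** *Let $q$ be a sufficiently large polynomial in $n,\ell,1/\varepsilon$ and $\log(1/\delta)$, and let $\log q\le u\le\ell$. For some $K=\tilde O(\ell/(\varepsilon\sqrt u))$, if $n\ge K$, there is a statistically private additive-share protocol that recovers $\ell$-bit strings from $K$ holders.*

*Proof.* Split strings into blocks of $w=\lfloor u/\log q\rfloor$ bits, and publicly assign each client a uniform block. A client encodes its bits in that block as $\pm1$ modulo $q$, and encodes the empty string as zero. Each server publishes its share of each block sum plus rounded Gaussian noise of standard deviation $\rho=\Theta(\sqrt{w\log(1/\delta)}/\varepsilon)$.

The sums have $\ell_2$-sensitivity at most $2\sqrt w$, so each server's view is a post-processing of the Gaussian mechanism [18]. With $K=O((\ell/w)\rho\log\ell)$ holders, Chernoff and Gaussian tail bounds show that all noisy sums have the correct sign with probability at least $1/2$. □

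## Appendix A. Deferred Proofs

### A.1. The Protocol

*Proof of Theorem 9.*

**Security.** The simulation extends that of [1, Section 5.4]. Suppose one server is corrupted. For each honest client, the honest server's share equals the true value minus the evaluation of the corrupted server's key. The execution can therefore be generated without those clients' keys for the honest server. By DPF privacy, their keys for the corrupted server can then be replaced by keys for a dummy input.

The simulator sees the corrupted clients' keys and extracts the corrupted server's input to each 2PC. The reconstructed $(c,v)$ is thus the honest clients' sum plus a vector that the simulator knows. It submits this vector as the offset, with zero pairs in step 2. If neither server is corrupted, the simulator instead evaluates both keys of each corrupted client at $s$ and submits the resulting pair.

**Keys and local work.** The two keys of [2] consist of separate $\lambda$-bit seeds and common correction words. The correction words take $O(\lambda+\log n)$ bits per level, plus the payload. A server's share of $v$ is the first $2K-1$ coefficients of $\sum_i\hat y_i\alpha_i/(1-\alpha_iX)$, where $\hat y_i$ is its share of $y_i$. Adding these fractions along a binary tree and dividing as power series takes $\tilde O(n+K)$ operations. The same applies to $c$.

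**The circuit.** We use the following result of Beckermann and Labahn [17]. Given $F_1,\dots,F_m\in\mathbb F[X]$ with $m\le3$, an order $D$ and bounds $d_1,\dots,d_m$, consider the space of tuples with
$$\textstyle\sum_jp_jF_j\equiv0\pmod{X^D},\qquad\deg p_j<d_j .$$
With $\tilde O(D)$ field operations, their algorithm finds tuples $P_1,\dots,P_m$ and integers $\kappa_1,\dots,\kappa_m$ such that $\{X^aP_i:0\le a<\kappa_i\}$ is a basis of this space.

The algorithm recurses on the two halves of the order. It multiplies $m\times m$ polynomial matrices whose degrees are bounded by the public number of steps. Its only data-dependent choice is a pivot in each of the $D$ base steps, determined by $m$ zero tests and comparisons among the $\kappa_i$. It is therefore a circuit of size $\tilde O(D)$.

Let $D=2K-1$ and $\tilde c=\sum_jc_jX^{D-1-j}$, and define $\tilde v$ likewise. The coefficient of $X^{D-1-j}$ in $p\tilde c$ is $(p\star c)_j$. So the equations for $\mathcal C$ and $\mathcal W$ say, respectively,
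$$p\tilde c\equiv R_1,\qquad\Lambda\tilde v-N\tilde c\equiv R_2\pmod{X^D},$$
for some $R_1,R_2$ with $\deg R_1<K-1$ and $\deg R_2<k+E-1$. These remainders are determined by the other unknowns. Two calls to the algorithm thus give $\dim\mathcal C$, $\dim\mathcal W$, and a nonzero element of $\mathcal W$ if one exists.

To divide, shift $\Lambda$ and $N$ down by the order of vanishing of $\Lambda$ at zero, using $O(\log K)$ conditional shifts. Compute their quotient modulo $X^k$ by Newton iteration. Accept it if it has degree $k-1$ and its product with the original $\Lambda$ equals $N$.

Finally, sample $\eta$ by comparing a uniform $\lambda$-bit number with a table of its distribution function. The statistical error is negligible. □

### A.2. Protocols Without Nonces

Below, $H$ denotes entropy and $I$ denotes mutual information.

*Proof of Theorem 13.* Let $\mu$ be least with $2^\mu\ge K$, and let $\nu$ be greatest with $2^\nu\le r+1$. Theorem 12 gives $K\ge r+1$, so $w=\mu-\nu+1\ge1$. Also $w\le\log(8K/r)$ and $\nu+1\ge\log r$.

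Let $x,y_0,y_1,\dots$ be independent uniform $\ell$-bit strings, and put
$$Z_m=\sum_{j<m}2^j\sigma(y_j),\qquad\Sigma_m=2^{m+w-1}\sigma(x)+Z_m .$$
Give $x$ to $2^\mu$ clients, give $y_j$ to $2^j$ clients for each $j<\nu$, and give the empty string to the rest. The sum of encodings is $\Sigma_\nu$ plus a constant.

At most $r$ clients were given the strings $y_j$. By Lemma 11, $x$ is therefore always among the strings that are output with probability at least $\delta/\varepsilon$ on this sum. There are at most $n\varepsilon/\delta$ such strings, so
$$\ell'\le I(x;\Sigma_\nu)\le\log|G| .$$

For $m\le\nu$, multiply $\Sigma_m$ by $2^{\nu-m}$ and add an independent copy of $Z_{\nu-m}$. Jointly with $x$, the result is distributed as $\Sigma_\nu$. By data processing,
$$\ell'\le I(x;\Sigma_m)=H(\Sigma_m)-H(Z_m)\le H(Z_{m+w})-H(Z_m).$$
The last step holds because $Z_{m+w}$ is distributed as $\Sigma_m$ plus an independent variable.

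Sum this inequality over the multiples $m$ of $w$ in $[0,\nu]$. There are at least $(\nu+1)/w$ of them, and the right side telescopes to at most $\log|G|$. □

### A.3. Protocols Without Secure Computation

Let $x$ be a uniform $\ell$-bit string. Give it to the first $K$ clients, and give the empty string to the others. Information quantities are conditioned on the public coins, which we omit from the notation. We regard each $G_i$ as a coordinate of $\prod_jG_j$.

**Lemma 16.** *Let $y$ be a uniform $\ell$-bit string independent of the execution. For $i\le K$,*
$$J_i:=I\big(y;\ x,\pi,a+\sigma_i(y)\big)=O(\varepsilon^2).$$

*Proof.* Fix $x$ and $y$, and let $X'$ be the dataset in which client $i$ holds $y$ instead of $x$. Post-process $(b,\pi)$ by subtracting $b$ from the vector of encodings of $X'$. On the original dataset this gives $(a+\sigma_i(y)-\sigma_i(x),\pi)$. On $X'$ it gives $(a,\pi)$.

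Privacy of $(b,\pi)$ makes these two laws close. Privacy of $(a,\pi)$ then takes us from $X'$ back to the original dataset. Averaging over $x$, we obtain
$$P_y:=\mathrm{law}\big(x,\pi,a+\sigma_i(y)-\sigma_i(x)\big)\ \approx_{2\varepsilon,4\delta}\ P_0:=\mathrm{law}(x,\pi,a).$$

Let $\gamma=\varepsilon^4/(2u)$. Obtain $R$ from $P_0$ by replacing coordinate $i$ with a uniform element with probability $\gamma$. Then $P_y\approx_{2\varepsilon,16\gamma}R$. Since $P_y$ and $P_0$ have the same marginal outside coordinate $i$, the ratio $\theta=P_y/R$ is at most $2^u/\gamma$.

In nats, $\mathrm{KL}(P_y\|R)=\mathbb E_R[\theta\ln\theta-\theta+1]$. We split the expectation into three regions.

- Where $|\ln\theta|\le3\varepsilon$, the integrand is $O(\varepsilon^2)$.
- The region $B=\{\theta>e^{3\varepsilon}\}$ satisfies $P_y(B)\le e^{-\varepsilon}P_y(B)+16\gamma$. So $P_y(B)=O(\gamma/\varepsilon)$, and $B$ contributes $O\big(\frac\gamma\varepsilon\ln\frac{2^u}\gamma\big)$.
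- Likewise, $\{\theta<e^{-3\varepsilon}\}$ has $R$-probability $O(\gamma/\varepsilon)$, and the integrand there is at most 1.

By the choice of $\gamma$, the total is $O(\varepsilon^2)$. Since $R$ does not depend on $y$, we have $J_i\le\mathbb E_y\,\mathrm{KL}(P_y\|R)$. □

*Proof of Theorem 14.* As in any two-party protocol with independent coins,
$$\Pr[\pi\mid a,b]=A_\pi(a)\,B_\pi(b)$$
for some nonnegative functions $A_\pi$ and $B_\pi$. Extending the servers' next-message rules arbitrarily makes this a distribution for every pair $(a,b)$, whether or not it is a valid sharing.

**A walk on the first server's shares.** After the execution, set $a^*=a$. For each $i\le K$, perform the following step $L$ times:

1. Draw a fresh uniform $y$, and let $m=a^*+\sigma_i(y)$.
2. Draw $y'$ from $q_i(\cdot\mid x,\pi,m)$, where $q_i$ is the conditional law of $y$ in Lemma 16.
3. Set $a^*=m-\sigma_i(y')$.

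If $(x,\pi,a^*)$ has the law of $(x,\pi,a)$ before a step, then $(x,\pi,m,y')$ has the law of $(x,\pi,m,y)$. The property therefore still holds after the step, and hence at the end.

Let $Y$ and $Y'$ collect all the draws. Let $Z_i$ be $\sigma_i(x)$ plus the $L$ values $\sigma_i(y)$ drawn for client $i$. The final $a^*$ is a function of $(Z,Y',b)$, since for $i\le K$ its $i$th coordinate is $Z_i-\sum\sigma_i(y')-b_i$.

**Comparison with a reference experiment.** Let $P$ be the law of $(x,b,Y,Y',\pi)$ above. Under a second law $Q$, draw $x,b,Y,Y'$ independently and uniformly, compute $a^*$ by the same formula, and run the protocol on $(a^*,b)$ to obtain $\pi$. Then
$$\log\frac PQ=\log\frac{A_\pi(a)}{A_\pi(a^*)}+\sum_{\text{steps}}\log\big(2^\ell\,q_i(y'\mid x,\pi,m)\big).$$
Under $P$, the first term has mean zero because $(\pi,a^*)$ and $(\pi,a)$ have the same law. Each step for client $i$ has mean $J_i$. By Lemma 16, $\mathrm{KL}(P\|Q)=O(K\cdot L\varepsilon^2)$.

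Let $V=(Z,Y',b,\pi)$. Under $Q$, the variable $V$ depends on $x$ only through $Z$. Moreover, $(x,Z)$ has the same law under $P$ and $Q$. Hence
$$I(x;\pi)\le\mathbb E_P\log\frac{P(V\mid x)}{Q(V)}=\mathbb E_P\log\frac{P(V\mid x)}{Q(V\mid x)}+\mathbb E_P\log\frac{Q(Z\mid x)}{Q(Z)}\le\mathrm{KL}(P\|Q)+I(x;Z).$$

**The sums reveal little about $x$.** The $Z_i$ are independent given $x$, so $I(x;Z)\le\sum_iI(x;Z_i)$. Each $Z_i$ is a symmetric function of $L+1$ independent uniform strings, one of which is $x$. The mutual informations of these strings with $Z_i$ are equal, and they sum to at most $H(Z_i)\le u$. Thus $I(x;Z_i)\le u/(L+1)$.

Taking $L=\lfloor\sqrt u/\varepsilon\rfloor$ gives $I(x;\pi)=O(K\varepsilon\sqrt u)$. On the other hand, $\pi$ determines a set of at most $n$ strings that contains $x$ with probability at least $1/2$. Fano's inequality gives $I(x;\pi)\ge(\ell-\log n)/2-1$, and the theorem follows. □
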